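# On Data Enriched Regression Without Harm: One Extra Observation Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A small study is often analyzed alongside a large external one whose bias is unknown. The investigator wants to gain when the two populations agree, and to be sure of losing nothing when they do not. Outside the normal model this assurance is usually asymptotic, and at a fixed sample size it can be impossible. We show that one additional observation makes it exact. For any smooth estimator of three or more parameters, we construct an enriched estimator whose mean squared error with $n$ observations never exceeds that of the original estimator with $n-1$. The inequality holds for every $n$, every external data set and every distribution at which the target is defined, whether or not the model is correct. The estimator can be chosen to retain the full asymptotic gain of any shrinkage rule that is safe in the normal model. Logistic regression and Cox regression with bounded covariates are covered, as are external studies that lack some covariates. The extra observation cannot be removed from the theorem, and $o(n)$ extra observations allow no larger gain. With one or two parameters they allow no first-order gain at all.

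## 1. Introduction

A well-designed biomedical study samples the population of interest, but it is usually small. Registries and earlier cohorts are much larger, but describe other populations. Following Zheng et al. (2019), we call the two sources the small data and the big data. Those authors asked for a way of combining them in logistic regression that never increases the mean squared error (MSE) and sometimes reduces it. They proposed a matrix-weighted average and argued from Edgeworth expansions that it does no harm asymptotically. They left generalized linear models, estimating equations and time-to-event outcomes for future work.

For normal data the question has exact answers, which descend from Stein (1956, 1981). See Green and Strawderman (1991), Chen, Owen and Shi (2015), Rosenman et al. (2023) and, most recently, Wang and Lin (2026). For general estimators the guarantees are weaker. Hansen (2016) and Dempsey and Taylor (2025) compare limits of trimmed risks under local alternatives. Wang and Lin (2026) treat non-normal estimators through asymptotic normality. The guarantee of Hector and Martin (2024) uses an oracle tuning parameter. Chen and Lei (2025) work with exact binomial laws, but let the number of binomials grow. Ghosh and Sinha (1981) improve on the logistic maximum likelihood estimator (MLE) to second order.

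There is a real obstruction. If the small-data estimator is admissible, conditioning on the big data shows that arbitrarily biased information cannot improve it for free. Admissibility is common with discrete outcomes: a vector of independent binomial proportions is admissible in every dimension (Johnson, 1971; Gutmann, 1982).

In this paper we show that the obstruction costs at most one subject. With one more observation, every rule that is safe in the normal limit has a version that is exactly safe for all distributions and has the same limiting risk. In the isotropic case with $p$ coefficients and accurate big data, that subject buys the precision of a study $p/2$ times as large. Measuring a loss of precision in observations is the idea of deficiency (Hodges and Lehmann, 1970). Here the bound is nonasymptotic and uniform, even over distributions for which the data are nearly separated or nearly collinear.

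Section 2 gives the notation and the estimator, and relates it to that of Zheng et al. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and model

The small data $Z_1,\dots,Z_n$ are independent draws from $P$ on a space $\mathcal Z$, with empirical distribution $P_n$. The target $\theta(P)\in\mathbb R^p$ is defined for $P$ in a class $\mathcal P$. The risk is
$$R(\hat\theta,P)=E_P|\hat\theta-\theta(P)|_\Lambda^2,\qquad |a|_\Lambda^2=a^T\Lambda a,$$
where $\Lambda=\Lambda(P)$ is positive semidefinite. The choice $\Lambda=I$ gives the MSE of the coefficients, and $\Lambda=E_PXX^T$ gives that of the linear predictor.

The big data supply an estimate $b\in\mathbb R^q$ of a functional $\eta$. Usually $\eta=\theta$, but $\eta$ may also be the coefficient vector of a reduced regression. They may supply further summaries $\omega$, such as a covariance matrix, lying in a closed subset $\Omega$ of a Euclidean space. We treat $b$ and $\omega$ as arbitrary constants. A risk bound that holds for all $(b,\omega)$ then holds for any big data independent of the small data.

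In our two main examples, $\theta(Q)$ minimizes a convex criterion $L(\beta,Q)$, and $\mathcal P$ consists of **all** distributions for which the minimizer exists and is unique.

**Model I.** $L(\beta,Q)=\int\ell(\beta,z)Q(dz)$, where $\ell\ge0$ is convex and infinitely differentiable in $\beta$. The function $\ell$ and each derivative are bounded on bounded sets of $\beta$, uniformly in $z$. Logistic regression is the case $\ell=\log(1+e^{x^T\beta})-yx^T\beta$ with $|x|\le1$. Probit regression is included, as are linear and Poisson regression with bounded responses.

**Model II.** Here $z=(t,\Delta,x)$ consists of a follow-up time $t\in[0,t_0]$, an event indicator and covariates with $|x|\le1$, and
$$L(\beta,Q)=\int\Delta\,\log\Big\{\int 1(t'\ge t)\,e^{\beta^T(x'-x)}Q(dz')\Big\}Q(dz).$$
Then $\theta(P_n)$ is Cox's estimator, with Breslow's treatment of ties.

To treat these together, let $\mathcal U\subset\mathcal P$ be a set of *regular* distributions, on which $\eta$ is defined. Let $\rho:\mathcal U\to[0,\infty)$ measure how ill-conditioned a distribution is. Put $\rho=\infty$ off $\mathcal U$, and $\mathcal U_k=\{\rho\le k\}$.

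A functional $F$ on $\mathcal U$ is *smooth* if it has von Mises derivatives of all orders, each bounded on each $\mathcal U_k$. That is, there are kernels $F^{(0)}=F$ and $F^{(j)}(Q;z_1,\dots,z_j)$, bounded on $\mathcal U_k\times\mathcal Z^j$, such that along every segment $Q_t=Q+t(Q'-Q)$ in $\mathcal U$,
$$\frac{d}{dt}F^{(j)}(Q_t;\cdot)=\int F^{(j+1)}(Q_t;\cdot,z)\,(Q'-Q)(dz).$$
All maps are assumed jointly measurable.

Let $\Sigma(Q)$ be the covariance matrix under $Q$ of the influence functions $(\theta^{(1)}(Q;Z),\eta^{(1)}(Q;Z))$, with blocks $\Sigma_{ij}$, and put $\nu=(\Sigma,\Lambda)$. Let $\mathcal N$ be the set of such pairs of matrices in which $\Sigma_{11}$ and $\Lambda$ are positive definite and $\Sigma_{12}$ has rank $q$. When $\eta=\theta$, we keep only the pairs whose four blocks are equal.

The small-data estimator from $N$ observations is a symmetric function $A_N:\mathcal Z^N\to\mathbb R^p$. We use three conditions, all of which Theorem 2 verifies for Models I and II.

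**(C1)** For each $k$, some total variation neighborhood of $\mathcal U_k$ of fixed radius lies in $\mathcal U_{k+1}$, and $\nu(\mathcal U_k)$ lies in a compact set $\mathcal N_k\subset\mathcal N$. The functionals $\theta,\eta,\nu,\rho$ are smooth.

**(C2)** For each $k$ and large $N$, the quantity $N\{A_N-\theta(P_N)\}$ is uniformly bounded over samples with $P_N\in\mathcal U_k$. Between two such samples that differ in one observation, it changes by $o(1)$, uniformly.

**(C3)** There is an integer $r$, and for each $k$ a constant $C$, with the following property. If $P\in\mathcal P$ and $|\theta(P)|\ge C$, there is a set $B\subset\mathcal Z^r$ with $P^r(B)\le C/|\theta(P)|$ such that every sample of size $n\ge C$ with $P_n\in\mathcal U_k$ contains $r$ observations, with distinct indices, forming an element of $B$.

Condition (C3) says that a huge parameter can produce a regular-looking sample only through unlikely observations. It is vacuous if $\theta$ is bounded. Nothing is assumed about the value of $A_N$ on irregular samples, such as separated ones.

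### 2.2 Shrinkage rules in the normal model

For $\nu\in\mathcal N$, let $(U,G)\sim N(0,\Sigma)$. For a rule $g:\mathbb R^q\to\mathbb R^p$ and a standardized bias $\xi\in\mathbb R^q$, put
$$D_\nu(g,\xi)=E|U+g(\xi+G)|_\Lambda^2-E|U|_\Lambda^2 .$$
The rule is *safe* if $D_\nu(g,\xi)\le0$ for all $\xi$.

A *safe family* $g(w;\nu,\omega)$ consists of a safe rule for each $(\nu,\omega)\in\mathcal N\times\Omega$, depending continuously on $(\nu,\omega)$ as an element of $L^2_{\rm loc}(dw)$. The usual way to apply it is the plug-in estimator
$$\hat\theta_n^{\,g}=A_n+n^{-1/2}g\big(\sqrt n\{\eta(P_n)-b\};\nu(P_n),\omega\big),\tag{1}$$
which carries no finite-sample guarantee.

For example, let $\eta=\theta$, $\Lambda=I$, $p\ge3$ and $S=\Sigma_{11}$. The rules $g(w)=-\{\operatorname{tr}S-2\lambda_{\max}(S)\}_+\,w/|w|^2$ form a safe family (Bock, 1975). When $S$ is a multiple of the identity, they reduce the risk at $\xi=0$ to the fraction $2/p$.

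### 2.3 The proposed estimator

Let $A_{-i}$ be $A_{n-1}$ computed without $Z_i$, and let $\bar A_n=n^{-1}\sum_iA_{-i}$. Expanding the square gives
$$R(A_{n-1},P)=R(\bar A_n,P)+E_PJ,\qquad J=\frac1n\sum_i|A_{-i}-\bar A_n|_\Lambda^2.\tag{2}$$
The saving $E_PJ$ is typically of order $n^{-2}$. We use it to pay for all departures from normality.

Write $\langle w\rangle=(1+|w|^2)^{1/2}$. Let $f(w;\nu,\omega)$ be defined for all Euclidean values of its arguments. We call $f$ *tapered* on a compact set $\mathcal K\subset\mathcal N\times\Omega$ if it is infinitely differentiable, it and each partial derivative are bounded by a constant times $\langle w\rangle^{-3/2}$, and for some $c>0$,
$$D_\nu\big(f(\cdot\,;\nu,\omega),\xi\big)\le-c\langle\xi\rangle^{-5/2}\qquad\text{for all }\xi\text{ and all }(\nu,\omega)\in\mathcal K.\tag{3}$$

Fix an infinitely differentiable function $\kappa$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty]$. Given a level $k$, let $f$ be tapered on $\mathcal K_k=\mathcal N_{k+3}\times\{\omega\in\Omega:|\omega|\le k\}$. Our estimator is
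$$\tilde\theta_n=\bar A_n+n^{-1/2}\,\tau_n^3\,f\big(\sqrt n\{\eta(P_n)-b\};\nu(P_n),\omega\big),\qquad \tau_n=\kappa\{\rho(P_n)-k\}.\tag{4}$$
The correction is taken to be zero if $\tau_n=0$ or $|\omega|>k$.

The simplest instance has $\eta=\theta$ and $\Lambda=I$. With $\hat\theta=\theta(P_n)$, the sandwich covariance $\hat S=\Sigma_{11}(P_n)$ and a small constant $a>0$, it is
$$\tilde\theta_n=\bar A_n-a\,\tau_n^3\,\frac{\hat S^{-1}(\hat\theta-b)}{(1+n|\hat\theta-b|^2)^{5/4}}.$$
The inverse covariance is as in Berger (1976). A James–Stein rule would have exponent $1$ in place of $5/4$.

### 2.4 Relationship to the weighted estimator

Let $\eta=\theta$, $\Lambda=I$ and $S=\Sigma_{11}$. Let $\omega$ be $n$ times the estimated covariance of $b$, and put $V=S+\omega$. The leading-order weighted estimator of Zheng et al. (2019), with the matrix factors ordered as in their higher-order weight, is (1) with
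$$g(w)=-S(ww^T+V)^{-1}w=-\frac{SV^{-1}w}{1+w^TV^{-1}w}.$$
Put $K=V^{-1/2}S^2V^{-1/2}$, $d=\operatorname{tr}K/\lambda_{\max}(K)$ and $u=V^{-1/2}(\xi+G)$. Stein's identity gives
$$D_\nu(tg,\xi)=t\,E\Big\{-\frac{2\operatorname{tr}K}{1+|u|^2}+\frac{(4+t)\,u^TKu}{(1+|u|^2)^2}\Big\}.$$
Hence $tg$ with $t=\min\{1,(2d-4)_+\}$ is a continuous safe family, and it equals $g$ when $d\ge5/2$. In that case, Theorem 1 gives an exactly safe estimator that is asymptotically equivalent to theirs under local biases.

If $d<5/2$, then $D_\nu(g,\xi)>0$ when $V^{-1/2}\xi$ is a large multiple of a leading eigenvector of $K$. The weighted estimator then loses at first order for some biases of order $n^{-1/2}$, so its guarantee cannot be uniform in the bias.

## 3. Theoretical Results

The first theorem turns safety in the normal model into safety in finite samples.

**Theorem 1.** *Assume (C1)–(C3) and $q\ge3$, and let $g$ be any safe family. There is an estimator $\tilde\theta_n$, not depending on $P$, with the properties below. It has the form (4) with $k$ and $f$ depending on $n$, except for finitely many $n$, where it is $\bar A_n$.*

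*(a) For every $n\ge2$, every $P\in\mathcal P$ and every $(b,\omega)$,*
$$R(\tilde\theta_n,P)\;\le\;(1-n^{-1/5})\,R(\bar A_n,P)+n^{-1/5}R(A_{n-1},P)\;\le\;R(A_{n-1},P).$$

*(b) Suppose that $\sup|A_N|$ grows at most polynomially in $N$, and put $\xi=\sqrt n\{\eta(P)-b\}$. Uniformly over sets on which $\rho(P)$, $\xi$ and $\omega$ are bounded,*
$$nR(A_n,P)=\operatorname{tr}(\Lambda\Sigma_{11})+o(1),\qquad nR(\tilde\theta_n,P)=\operatorname{tr}(\Lambda\Sigma_{11})+D_{\nu}\big(g(\cdot\,;\nu,\omega),\xi\big)+o(1),$$
*where $\nu=\nu(P)$.*

*(c) If $g$ is jointly continuous, then $\sqrt n(\tilde\theta_n-\hat\theta_n^{\,g})\to0$ in probability, uniformly over the same sets.*

The second theorem shows that the conditions hold for the standard regression analyses.

**Theorem 2.** *Let $\theta$ and $\eta$ be defined by criteria from Model I or II, possibly the same one. Let $\Lambda$ be a fixed positive definite matrix, or $E_PXX^T$ with $X$ bounded. Let $\mathcal U$ consist of the $Q$ for which both minimizers exist with positive definite Hessians $H_\theta,H_\eta$, for which $\nu(Q)\in\mathcal N$, and, in Model II, for which $Q(t=t_0)>0$. Put*
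$$\rho=|\theta|^2+|\eta|^2+\operatorname{tr}H_\theta^{-1}+\operatorname{tr}H_\eta^{-1}+\operatorname{tr}\Sigma_{11}^{-1}+\operatorname{tr}(\Sigma_{12}^T\Sigma_{12})^{-1}+\operatorname{tr}\Lambda^{-1},$$
*adding $1/Q(t=t_0)$ in Model II. Then (C1) and (C3) hold.*

*Condition (C2) holds for $\theta(P_N)$ with any finite convention when it does not exist, for its truncation to the ball of radius $N$, and for ridge estimators with a fixed penalty. In logistic regression it also holds for the estimator of Firth (1993) and for the posterior mean under a standard normal prior.*

For logistic regression with $\eta=\theta$, uniqueness of the minimizer forces $E_PXX^T$ to be nonsingular, so $\mathcal U=\mathcal P$. The gain in Theorem 1(b) is then available at every distribution in $\mathcal P$. An untruncated MLE can have infinite risk. The truncated, ridge and Bayes estimators have finite risk at every $P$.

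The third theorem shows that neither the price nor the gain in Theorem 1 can be improved in general.

**Theorem 3.** *Let $\eta=\theta$, and hold the big data fixed.*

*(a) In logistic regression, with $\Lambda$ as in Theorem 2, let $A_n$ be the posterior mean. If an estimator $\check\theta_n$ based on $n$ observations satisfies $R(\check\theta_n,P)\le R(A_n,P)$ for all $P\in\mathcal P$, then $\check\theta_n=A_n$ almost surely under every $P\in\mathcal P$ that follows the logistic model.*

*(b) Assume (C1)–(C3) and that $\sup|A_N|$ grows at most polynomially. Suppose that $R(\check\theta_n,P)\le R(A_{n-m_n},P)$ for all $P\in\mathcal P$, where $m_n=o(n)$. Fix $P_0\in\mathcal U$, with centered influence function $\psi$, and write $S_0=\Sigma_{11}(P_0)$ and $\Lambda_0=\Lambda(P_0)$. Let $dP_{n,\xi}=(1+n^{-1/2}\xi^TS_0^{-1}\psi)\,dP_0$. Then every subsequence has a further subsequence along which*
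$$\liminf_n nR(\check\theta_n,P_{n,\xi})\ge\operatorname{tr}(\Lambda_0S_0)+D_{\nu(P_0)}(g_0,\xi)\qquad\text{for all }\xi,$$
*for some safe rule $g_0$. If $p\le2$, then $g_0=0$. If $p\ge3$, the right side is the limiting risk of an estimator from Theorem 1 with $b=\theta(P_0)$.*

The proof of Theorem 1 has three parts.

1. Every safe rule can be approximated by tapered ones. This is where $q\ge3$ is needed.
2. When $P$ is well conditioned, the error of the normal approximation is proportional to the size of the correction. For biases below a constant it is absorbed by the gain (3). For larger biases, the taper makes it $O(n^{-9/4})$, which is below the saving in (2). With a James–Stein tail the same bound would be of order $n^{-2}$.
3. When $P$ is ill conditioned, no expansion is available. However, the correction acts only on well-conditioned samples, while the saving also accrues on slightly less well-conditioned ones. A concentration argument shows that the latter are more likely by any power of $n$, however unlikely both are.

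## 4. Discussion

For smooth estimators, the gains available under an exact guarantee with one extra observation are those of the safe rules in the normal model. This holds even when the small-data estimator is admissible. Shrinkage rules can therefore be designed in the normal model and then transferred.

The results cover the generalized linear models and time-to-event outcomes raised by Zheng et al. (2019), and remove the need for a correct model in either data set. Other estimating equations are covered whenever their root satisfies (C1) and the parameter space is bounded.

There are several limitations. The dimension is fixed, and the covariates have a known bound. The guarantee concerns a sum of squared errors, so an individual coefficient may be estimated less well. Safety is exact, but the gain is asymptotic. The estimator begins to borrow only beyond a sample size determined by $g$ and the constants in (C1)–(C3). We have not evaluated that size, and the value given by our proof will be conservative. Sharper constants for particular models would be needed for routine use.

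## Appendix: Proofs

Constants $c,C>0$, and the meaning of "large $n$", may depend on the conditions, the level $k$ and the rule. They never depend on $P$, $b$ or $\omega$. We often use
$$\langle v+v'\rangle\le\sqrt2\,\langle v\rangle\langle v'\rangle.\tag{5}$$

### A.1 Tapering a safe rule

**Lemma 1.** *Let $q\ge3$, let $g$ be a safe family, let $\mathcal K\subset\mathcal N\times\Omega$ be compact, and let $m\ge1$. There is an $f$, tapered on $\mathcal K$, such that $|D_\nu(f,\xi)-D_\nu(g,\xi)|\le1/m$ on $\mathcal K$ for $|\xi|\le m$. If $g$ is jointly continuous, we can also arrange that $|f-g|\le1/m$ on $\mathcal K$ for $|w|\le m$.*

*Proof.* All bounds are uniform on $\mathcal K$, and we suppress $(\nu,\omega)$. Fix $\varepsilon\in(0,1/2]$ and a radius $R\ge2$. Constants do not depend on these unless indicated.

Put $W=\xi+G$ and $\sigma^2=E|g(W)|_\Lambda^2$. Safety says that
$$2E\,g(W)^T\Lambda U\le-\sigma^2,$$
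so $\sigma\le C$ for all $\xi$. Since $\Sigma_{12}$ has rank $q$, the vector $G$ is nondegenerate. Hence the integral of $|g|^2$ over every unit ball is at most $C$. Summing against the normal density gives
$$E\{|g(W)|^2\langle G\rangle^j\}\le C_j\qquad\text{for all }\xi\text{ and }j.\tag{6}$$

*Step 1: cutting off $g$.* We use a logarithmic cutoff, as in classical admissibility arguments (see Brown, 1971). Let
$$\zeta(w)=\Big(1-\frac{\log\langle w\rangle}{\log R}\Big)_+,\qquad \chi=(1-\varepsilon)\zeta^2,$$
and put $t=\chi(\xi)$, $e=\chi(W)-t$ and $\lambda=1/(\langle\xi\rangle\log R)$. By (5), $|\zeta(W)-\zeta(\xi)|\le C\lambda\langle G\rangle^2$. Therefore
$$|e|\le C\lambda\langle G\rangle^2\qquad\text{and}\qquad |e|\le C\sqrt t\,\lambda\langle G\rangle^2+C\lambda^2\langle G\rangle^4.$$
Since $t\le1-\varepsilon$, we have $(t+e)^2\le(1-\varepsilon/2)t+(1+2/\varepsilon)e^2$. Safety, (6) and the Cauchy–Schwarz inequality now give
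$$\begin{aligned}D(\chi g,\xi)&=E(t+e)^2|g(W)|_\Lambda^2+2E(t+e)\,g(W)^T\Lambda U\\&\le-\tfrac12\varepsilon t\sigma^2+C\sqrt t\,\sigma\lambda+C\lambda^2/\varepsilon\;\le\;C\lambda^2/\varepsilon.\end{aligned}$$
If $|\xi|\ge2R$, then $\chi(W)\ne0$ forces $|G|\ge|\xi|/2$, and (6) gives $|D(\chi g,\xi)|\le C\langle\xi\rangle^{-4}$.

Define $\phi(w)=\langle w\rangle^{-2}\langle w/R\rangle^{-1/2}$, so that $\phi(w)\ge\langle w\rangle^{-5/2}$. Using the first bound for $|\xi|\le2R$ and the second elsewhere,
$$D(\chi g,\xi)\le\frac{C}{\varepsilon\log^2R}\,\phi(\xi)\qquad\text{for all }\xi.\tag{7}$$

*Step 2: a rule with the required tail.* Let $M=\Lambda^{-1}\Sigma_{12}(\Sigma_{12}^T\Sigma_{12})^{-1}$ and $s(w)=-aMw\,\phi(w)$, where $a>0$ satisfies $a\|M^T\Lambda M\|\le1/2$ on $\mathcal K$. Then $\operatorname{Cov}(M^T\Lambda U,G)=I_q$ and $|s|_\Lambda^2\le a\phi/2$. Also
$$\operatorname{div}(w\phi)\ge(q-\tfrac52)\,\phi\ge\phi/2.$$
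Stein's identity and (5) give
$$D(s,\xi)\le-\tfrac a2E\phi(W)\le-c\,\phi(\xi).\tag{8}$$
This step also applies with $R=1$, which gives the example in Section 2.3.

*Step 3: combining and smoothing.* Let $f_1=(1-\varepsilon)\chi g+\varepsilon s$. Since $D$ is convex in the rule, (7) and (8) give $D(f_1,\xi)\le-\varepsilon c\,\phi(\xi)/2$ once $R$ is large.

Mollify $\chi g$ in $w$ and use a finite smooth partition of unity on $\mathcal K$. This approximates $\chi g$ in $L^2(dw)$, uniformly on $\mathcal K$, by a smooth compactly supported function of $(w,\nu,\omega)$ that vanishes for $|w|\ge R+1$. If $g$ is continuous, the approximation is also uniform. An $L^2$ error of size $\delta\le1$ with this support changes $D$ by at most $C_R\,\delta\langle\xi\rangle^{-4}$. So (3) is preserved for small $\delta$. Finally, multiply $M$ by a smooth cutoff in $\nu$ that equals one on $\mathcal K$ and has compact support in the open set where $M$ is defined. The resulting $f$ is tapered.

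The rule $s$ is bounded independently of $R$, and $\zeta\to1$ locally uniformly as $R\to\infty$. Choose $\varepsilon$ small, then $R$ large, then $\delta$ small. By (6), this makes $\sup_{|\xi|\le m}E|f(W)-g(W)|^2$ as small as we wish, which gives the first approximation claim. The second follows from the same choices. ∎

### A.2 Two facts about empirical distributions

We first record two consequences of (C1).

First, on each set $\{\rho(P_n)\le k\}$ and for large $n$, adding, deleting or replacing a bounded number of observations changes $\rho(P_n)$ by $O(1/n)$.

Second, if $F$ is smooth, then $\kappa(\rho-a)F$, extended by zero, has bounded kernels on the set of *all* distributions. Indeed, $\mathcal U$ is open, the kernels vanish outside $\mathcal U_{a+1}$, and every $Q\notin\mathcal U$ has a neighborhood disjoint from $\mathcal U_{a+1}$. We call such a functional *globally smooth*.

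**Lemma 2.** *Let $F$ be globally smooth. For every distribution $P$ and every $m\ge2$,*
$$\|F(P_n)-F(P)\|_{L^m}\le C_mn^{-1/2},\qquad \Big\|F(P_n)-F(P)-\int F^{(1)}(P;z)(P_n-P)(dz)\Big\|_{L^m}\le C_mn^{-1}.$$

*Proof.* Let $Q_j=P+n^{-1}\sum_{i\le j}(\delta_{Z_i}-P)$, which is a probability measure. Taylor's formula gives
$$F(Q_j)-F(Q_{j-1})=n^{-1}\int F^{(1)}(Q_{j-1};z)(\delta_{Z_j}-P)(dz)+O(n^{-2}).$$
The first terms on the right are martingale differences bounded by $C/n$. Burkholder's inequality gives $\|F(Q_j)-F(P)\|_{L^m}\le C_mn^{-1/2}$ for all $j\le n$.

The same bound holds for $F^{(1)}(\cdot\,;z)$, uniformly in $z$. Since $Z_j$ is independent of $Q_{j-1}$, the martingale differences
$$n^{-1}\int\{F^{(1)}(Q_{j-1};z)-F^{(1)}(P;z)\}(\delta_{Z_j}-P)(dz)$$
have $L^m$ norm $O(n^{-3/2})$. A second use of Burkholder's inequality completes the proof. ∎

Applying Lemma 2 to $\kappa(\rho-a)$ shows that, for every $m$,
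$$\begin{aligned}\rho(P)\le a\;&\Rightarrow\;\Pr\{\rho(P_n)\ge a+1\}\le C_mn^{-m},\\ \rho(P)\ge a+1\;&\Rightarrow\;\Pr\{\rho(P_n)\le a\}\le C_mn^{-m}.\end{aligned}\tag{9}$$

**Lemma 3.** *Write $\pi(a)=\Pr\{\rho(P_n)\le a\}$. For large $n$ and every $P\in\mathcal P$ with $\rho(P)\ge k+3$,*
$$\{1+|\theta(P)|\}\,\pi(k+1)\le Cn^{-2}\,\pi(k+2).$$

*Proof.* By (9), $\pi(k+2)\le1/2$. Fix $k+1\le a<a'\le k+2$, and let
$$F=\kappa\big(2\{\rho(P_n)-a\}/(a'-a)\big).$$
Replacing one observation changes $F$ by at most $C/n$. For large $n$ it does not change $F$ at all when $\rho(P_n)>a'$. The inequality of Efron and Stein (1981) therefore gives $\operatorname{Var}F\le C\pi(a')/n$. By Cauchy–Schwarz, $(EF)^2\le\pi(a')EF^2\le EF^2/2$. Thus
$$\pi(a)\le EF^2\le2\operatorname{Var}F\le C\pi(a')/n.$$
Iterating over $r+2$ equal steps gives
$$\pi(k+\tfrac32)\le Cn^{-r-2}\,\pi(k+2).\tag{10}$$
This proves the lemma when $|\theta(P)|\le C$.

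Otherwise, take the set $B$ from (C3) at level $k+1$. If $\rho(P_n)\le k+1$, then some $r$-tuple of observations lies in $B$, and the empirical distribution of the other $n-r$ observations lies in $\mathcal U_{k+5/4}$. For a fixed tuple of indices these two events are independent. The second implies $\rho(P_n)\le k+3/2$. Hence
$$\pi(k+1)\le n^rP^r(B)\,\pi(k+\tfrac32)\le Cn^r\,\pi(k+\tfrac32)/|\theta(P)|,$$
and (10) completes the proof. ∎

### A.3 Proof of Theorem 1

Fix a level $k$, a rule $f$ tapered on $\mathcal K_k$, and $|\omega|\le k$. Write $\theta=\theta(P)$ and $\Lambda=\Lambda(P)$. For the estimator (4), let
$$\Gamma=n|\tilde\theta_n-\theta|_\Lambda^2-n|\bar A_n-\theta|_\Lambda^2=\tau_n^6|f|_\Lambda^2+2\tau_n^3\,f^T\Lambda\sqrt n(\bar A_n-\theta),$$
where $f$ is evaluated as in (4). We first show that for large $n$,
$$E\Gamma\le n^{4/5}EJ\qquad\text{for all }P\in\mathcal P\text{ and all }b.\tag{11}$$
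By (2), this gives the inequalities in part (a). They are trivial when $|\omega|>k$.

*Step 1: the saving.* Suppose that $\rho(P_n)\le k+4$. Let $\psi_i$ be $\theta^{(1)}(P_n;Z_i)$ minus its sample mean. Deleting $Z_i$ changes $P_n$ by $(P_n-\delta_{Z_i})/(n-1)$. Taylor's formula and (C2) give, uniformly in $i$,
$$\bar A_n=\theta(P_n)+O(1/n),\qquad (n-1)(A_{-i}-\bar A_n)=-\psi_i+o(1).\tag{12}$$
Since $n^{-1}\sum_i\psi_i\psi_i^T=\Sigma_{11}(P_n)\succeq cI$, we have $J\ge cn^{-2}\operatorname{tr}\Lambda$ on this event. Therefore
$$n^{4/5}EJ\ge c\,n^{-6/5}\,\pi(k+4)\operatorname{tr}\Lambda.\tag{13}$$

*Step 2: the case $\rho(P)>k+3$.* The rule $f$ is bounded, and by (12) so is $\bar A_n$ when $\tau_n\ne0$. Thus
$$|\Gamma|\le C\sqrt n\,(1+|\theta|)\operatorname{tr}\Lambda\cdot1\{\rho(P_n)\le k+1\}.$$
Lemma 3 gives $E\Gamma\le Cn^{-3/2}\pi(k+2)\operatorname{tr}\Lambda$. Together with (13), this proves (11).

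*Step 3: the case $\rho(P)\le k+3$.* Put $\nu=\nu(P)$, $\xi=\sqrt n\{\eta(P)-b\}$, $x=\langle\xi\rangle$ and $\tau=\kappa\{\rho(P)-k\}$. Let $(U_n,G_n)$ be $n^{-1/2}$ times the sum over the sample of the centered influence functions of $(\theta,\eta)$ at $P$.

Apply Lemma 2 to $\kappa(\rho-k)$ and to the products of $\kappa(\rho-k-3)$ with $\theta$, $\eta$ and $\nu$, and use (12). On the event $\tau_n\ne0$ this gives
$$\sqrt n(\bar A_n-\theta)=U_n+e_1,\qquad \sqrt n\{\eta(P_n)-b\}=\xi+G_n+e_2,\qquad \nu(P_n)=\nu+e_3.\tag{14}$$
Here $e_1,e_2,e_3$ are defined on the whole sample space. They and $\tau_n-\tau$ have $L^m$ norm at most $C_mn^{-1/2}$ for every $m$.

Define
$$\Phi(u,v,\nu')=|f(\xi+v;\nu',\omega)|_\Lambda^2+2f(\xi+v;\nu',\omega)^T\Lambda u,\qquad Y=\Phi(U_n+e_1,G_n+e_2,\nu+e_3).$$
By (5), $\Phi$ and its derivatives of order at most three are bounded by $Cx^{-3/2}\langle u\rangle\langle v\rangle^{3/2}$. The influence functions are bounded, so $(U_n,G_n)$ has bounded moments of all orders. Hence $\|Y\|_{L^2}\le Cx^{-3/2}$.

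By the mean value theorem, dropping the $e_i$ changes $EY$ by at most $Cx^{-3/2}n^{-1/2}$. Next follow Lindeberg's method, replacing the summands of $(U_n,G_n)$ one at a time by normal vectors with the same mean and covariance. By a third-order Taylor expansion, each replacement changes the expectation of $\Phi$ by at most $Cx^{-3/2}n^{-3/2}$. Thus
$$|EY-D_\nu(f,\xi)|\le Cx^{-3/2}n^{-1/2}.\tag{15}$$

We have $\Gamma=\tau_n^3Y-(\tau_n^3-\tau_n^6)|f|_\Lambda^2\le\tau_n^3Y$, and
$$|\tau_n^3-\tau^3|\le C\big(\tau^2|\tau_n-\tau|+|\tau_n-\tau|^3\big).$$
So (3), (15) and Cauchy–Schwarz give
$$E\Gamma\le-c\,\tau^3x^{-5/2}+C\tau^2x^{-3/2}n^{-1/2}+Cn^{-3/2}.$$
If $\tau\ge(C/c)\,xn^{-1/2}$, the first two terms have a nonpositive sum. Otherwise $\tau^2\le C'\min(1,x^2/n)$, and the second term is at most a constant times
$$n^{-1/2}\min\big(x^{-3/2},\,x^{1/2}/n\big)\le n^{-5/4}.$$
In either case $E\Gamma\le Cn^{-5/4}$. By (9), $\pi(k+4)\ge1/2$ for large $n$, and $\operatorname{tr}\Lambda\ge c$ by (C1). Since $5/4>6/5$, the bound (13) proves (11).

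When $\rho(P)\le k$ we have $\tau=1$, and the same estimates give
$$|E\Gamma-D_\nu(f,\xi)|\le Cn^{-1/2}.\tag{16}$$

*Step 4: letting the level grow.* For each integer $k\ge1$, take $f_k$ from Lemma 1 with $\mathcal K=\mathcal K_k$ and $m=k$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, inequality (11) holds for $f_k$ and the right side of (16) is at most $1/k$. Use (4) with $(k,f_k)$ when $n_k\le n<n_{k+1}$, and use $\bar A_n$ when $n<n_1$. Part (a) now holds for every $n\ge2$.

Suppose that $\rho(P)\le a$ and that $\xi$ and $\omega$ are bounded. By (16) and Lemma 1, $|E\Gamma-D_\nu(g,\xi)|\le2/k$ once the level $k$ in use is large. By Lemma 2, (C2) and (12), both $\sqrt n(A_n-\theta)$ and $\sqrt n(\bar A_n-\theta)$ differ from $U_n$ by $O(n^{-1/2})$ in $L^2$ on the event $\rho(P_n)\le a+1$. By (9) and the polynomial bound, the complement contributes $o(1)$ to the scaled risks. This proves (b).

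For (c), with probability tending to one we have $\tau_n=1$ and $\bar A_n-A_n=O(1/n)$, and the arguments of $f_k$ lie in the set where $|f_k-g|\le1/k$. ∎

### A.4 Proof of Theorem 2

*Condition (C1).* In Model I, $L$ is linear in $Q$. In Model II, the inner integral is linear in $Q$ and is at least $e^{-2|\beta|}Q(t=t_0)$. So in both models every $\beta$-derivative of $L$ has kernels of all orders. They are bounded when $\beta$ is bounded and, in Model II, $Q(t=t_0)$ is bounded below.

Along a segment in $\mathcal U$, the implicit function theorem gives
$$\theta^{(1)}(Q;z)=-H_\theta^{-1}\,\nabla_\beta L^{(1)}(\theta(Q),Q;z).$$
Further differentiation produces polynomials in $H_\theta^{-1}$ and the kernels of the $\beta$-derivatives of $L$. Hence $\theta$ is smooth, and likewise $\eta$. The chain and product rules show that $\nu$ and $\rho$ are smooth. On $\mathcal U_k$ the pair $\nu$ is bounded, and the trace terms of $\rho$ keep it in a compact subset of $\mathcal N$.

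Let $Q\in\mathcal U_k$, and let $Q'$ be within a small total variation distance $\delta$ of $Q$. On a ball of fixed radius about $\theta(Q)$, the Hessian of $L(\cdot,Q')$ is at least $(2k)^{-1}I$. Its gradient at the center is $O(\delta)$. By convexity, $L(\cdot,Q')$ has a unique minimizer, within $O(\delta)$ of $\theta(Q)$. The same holds for $\eta$. Every term of $\rho$ then changes by $O(\delta)$, so $Q'\in\mathcal U_{k+1}$. This proves (C1).

The Hessian bound and convexity also give, for $Q\in\mathcal U_k$ and all $\beta$,
$$L(\beta,Q)-L(\theta(Q),Q)\ge c\min\{|\beta-\theta(Q)|^2,\,|\beta-\theta(Q)|\}.\tag{17}$$

*Condition (C3) in Model I.* Let $s=|\theta(P)|$ be large. If $P_n\in\mathcal U_k$, then (17) and $\ell\ge0$ give $L(\theta(P),P_n)\ge cs$. So some observation lies in $B=\{z:\ell(\theta(P),z)\ge cs\}$. By Markov's inequality,
$$P(B)\le\frac{L(\theta(P),P)}{cs}\le\frac{L(0,P)}{cs}\le\frac Cs.$$
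Thus (C3) holds with $r=1$.

*Condition (C3) in Model II.* Write $\theta(P)=sv$ with $|v|=1$. If $P_n\in\mathcal U_{k+1}$, then (17) gives
$$c\le\lim_{u\to\infty}\frac{L(uv,P_n)}u=\frac1n\sum_i\Delta_i\max_{j:\,t_j\ge t_i}v^T(x_j-x_i).$$
Hence two distinct observations form an element of
$$B_0=\{(z,z'):\Delta=1,\ t'\ge t,\ v^T(x'-x)\ge c\}.$$
A large sample with $P_n\in\mathcal U_k$ remains in $\mathcal U_{k+1}$ after one pair is deleted, so it contains two disjoint such pairs. Take $r=4$ and $B=B_0\times B_0$. It remains to show that $P^2(B_0)\le Cs^{-1/2}$.

Let
$$F(z)=\log\int1(t'\ge t)\,e^{sv^T(x'-x)}P(dz').$$
Partition the range of $v^Tx$ into at most $2s+1$ intervals of length at most $1/s$. Let $I_z$ be the event that $v^Tx'$ lies in the same interval as $v^Tx$. Then
$$F(z)\ge-1+\log P(I_z)+\log P(t'\ge t\mid I_z).$$
The mean of $-\log P(I_Z)$ is an entropy, and so is at most $\log(2s+1)$. Within each interval, the last probability, evaluated at $Z$, is stochastically at least uniform on $(0,1)$. Its negative logarithm therefore has mean at most one. Hence $EF^-\le2+\log(2s+1)$.

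Since $E\Delta F=L(\theta(P),P)\le L(0,P)\le0$, the same bound holds for $E\Delta F^+$. Let $a(z)=P\{z':(z,z')\in B_0\}$. Where $a(z)>e^{-cs/2}$, we have $\Delta=1$ and $F(z)\ge cs+\log a(z)>cs/2$. By Markov's inequality,
$$P^2(B_0)=Ea(Z)\le e^{-cs/2}+\frac{2\{2+\log(2s+1)\}}{cs}\le Cs^{-1/2}.$$

*Condition (C2).* It is immediate for $\theta(P_N)$ and its truncation. For the other estimators, write $\hat\theta=\theta(P_N)$ with $P_N\in\mathcal U_k$.

The ridge and Firth estimators minimize $L(\beta,P_N)+N^{-1}h(\beta,P_N)$, with $h=\lambda|\beta|^2$ or $h=-\frac12\log\det\nabla^2L$. Both penalties are bounded below, and are bounded near $\hat\theta$ together with their derivatives. By (17), $A_N-\hat\theta=O(N^{-1/2})$. The first-order condition then gives
$$N(A_N-\hat\theta)=-H_\theta^{-1}\nabla h(\hat\theta,P_N)+o(1).$$
The leading term is a smooth functional of $P_N$, so (C2) holds.

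For the posterior mean, put $u=\sqrt N(\beta-\hat\theta)$. By (17), the region $|u|>\log N$ contributes less than any power of $1/N$ to the posterior mass and first moment. On its complement, the posterior density is proportional to
$$e^{-u^TH_\theta u/2}\Big\{1-N^{-1/2}\big(\hat\theta^Tu+\tfrac16\nabla^3L[u,u,u]\big)+O(N^{-1}\log^6N)\Big\}.$$
Integrating against $u$ shows that $N(A_N-\hat\theta)$ is a smooth function of $(\hat\theta,H_\theta,\nabla^3L)$ plus a uniform $o(1)$ term. This gives (C2). ∎

### A.5 Proof of Theorem 3

(a) Fix a covariate distribution with nonsingular second moment matrix. The logistic distributions $P_\beta$ with this covariate distribution lie in $\mathcal P$, have $\theta(P_\beta)=\beta$ and share the same $\Lambda$. Integrate the assumed inequality against the prior. The Bayes risk of $A_n$ is finite, and that of $\check\theta_n$ exceeds it by the marginal expectation of $|\check\theta_n-A_n|_\Lambda^2$. This expectation must vanish. The marginal law of the sample is equivalent to each $P_\beta^n$, which proves the claim.

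(b) By (C1), $\sqrt n\{\theta(P_{n,\xi})-\theta(P_0)\}\to\xi$. The proof that $nR(A_n,P)=\operatorname{tr}(\Lambda\Sigma_{11})+o(1)$ did not use $q\ge3$. Hence
$$\limsup_n nR(\check\theta_n,P_{n,\xi})\le\operatorname{tr}(\Lambda_0S_0)\qquad\text{for every }\xi.\tag{18}$$
In particular, $\sqrt n\{\check\theta_n-\theta(P_0)\}$ is tight under $P_0$.

Since $\psi$ is bounded, the submodel is differentiable in quadratic mean, with information $S_0^{-1}$. Pass to a subsequence along which this statistic and the normalized score converge jointly under $P_0$. By Le Cam's third lemma, the statistic converges in law under every $\xi$. By Theorem 7.10 of van der Vaart (1998), these limits are the laws of a single randomized statistic $T$ based on an observation $W\sim N(\xi,S_0)$.

Define $g_0(W)=E(T\mid W)-W$. Jensen's inequality and Fatou's lemma give
$$\operatorname{tr}(\Lambda_0S_0)+D_{\nu(P_0)}(g_0,\xi)\le E_\xi|T-\xi|_{\Lambda_0}^2\le\liminf_n nR(\check\theta_n,P_{n,\xi}).$$
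By (18), $g_0$ is safe.

It remains to extend $g_0$ to a safe family, which we do by a standard linear change of variables. For positive definite $S$ and $\Lambda$, put
$$B=S^{1/2}S_0^{-1/2},\qquad F=\Lambda^{-1}B^{-T}\Lambda_0,\qquad t=\|\Lambda^{1/2}F\Lambda_0^{-1/2}\|^{-2},\qquad g(w)=tFg_0(B^{-1}w).$$
Writing $G=BG_0$, we have $g^T\Lambda G=t\,g_0^T\Lambda_0G_0$ and $|g|_\Lambda^2\le t|g_0|_{\Lambda_0}^2$. Therefore
$$D_\nu(g,\xi)\le t\,D_{\nu(P_0)}(g_0,B^{-1}\xi)\le0.$$
A safe rule is locally square integrable, so this family is continuous in $L^2_{\rm loc}$. It equals $g_0$ at $\nu(P_0)$. For $p\ge3$, Theorem 1(b) now gives the asserted limiting risk.

For $p\le2$, take $S=\Lambda=I$. If $g_0$ were not zero almost everywhere, strict convexity would give $D_\nu(g/2,\xi)<0$ for all $\xi$. This contradicts the admissibility of the usual estimator of a normal mean in one and two dimensions (Stein, 1956). ∎
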